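\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.8in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ovar}{\overline{\operatorname{var}}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{\LARGE\textbf{Polynomial and exponential growth of exact uncertainty sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a scalar linear plant of order $m$ with known initial state, bounded input and bounded measurement noise, the states consistent with $k$ measurements form a polytope. We ask how many faces it can have. For $k>m\ge2$ we prove the bound $2(22k)^{m-1}$, for every measurement record, for three classes of plants: those with positive poles and negative zeros, those with interlacing positive poles and zeros, and sampled all-pole plants with real poles. The exponent is best possible in each class. In contrast, almost every plant of order at least three with a non-real pole or zero has, for each $k$, a record producing exponentially many faces. For generic sampled all-pole plants of order at least three, worst-case growth is therefore polynomial exactly when there is no oscillatory mode.
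\end{abstract}

\section{INTRODUCTION}

Suppose that the input to a linear plant, and the errors in measuring its output, are known only through bounds on their magnitudes. All that can then be said about the current state is that it belongs to a certain polytope, the \textit{uncertainty set}. The recursion for this set goes back to \cite{Schweppe,Witsenhausen}. Exact implementations based on projection are described in \cite{Keerthi,Shamma}. Because the polytopes become complicated, much recent work replaces them with simpler enclosures, see for example \cite{Combastel,Scott}.

Hill, Luo and Schwerdtfeger \cite{HLS} showed that the boundary points of an uncertainty set, together with their outward normals, are propagated by a pair of aligned primal and dual systems. This gives an exact algorithm that generates no redundant inequalities; see also \cite{HL}. What remains is the cost imposed by the size of the polytope itself. Their simulations show erratic and sometimes very rapid growth, and they leave its long term behaviour open. A guarantee for real-time use requires a bound that holds for every measurement record, and that is our subject.

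Without measurements, the state of a plant of order $m$ after $k$ steps ranges over a zonotope with $O(k^{m-1})$ faces \cite{Ziegler}. For the input-constrained reachable sets of integrators see \cite{Haddad}. Polynomial bounds survive when a zonotope is cut by a few halfspaces \cite{PLP}, but measurements introduce $2k$ inequalities. The uncertainty set is then a projection of a $k$-dimensional polytope, and such projections can have exponentially many faces \cite{Murty,Amenta}, even when the inequalities are sparse \cite{Gartner}. Those examples are built from specially chosen coefficients, and do not tell us what happens for a given plant. We know of no published subexponential bound even for the triple integrator.

In this paper we show that the answer depends sharply on the poles and zeros. For three classes of non-oscillatory plants, of any order, no record can raise the number of faces above $O(k^{m-1})$, the order that occurs with no measurements at all (Theorem \ref{poly}). The classes include chains of integrators, cascades of first order lags, and plants with interlacing positive poles and zeros. For a fixed plant in these classes, with rational data, exact updating therefore takes polynomial time. On the other hand, from order three onwards almost every plant with an oscillatory pole or zero admits exponential growth, whatever its gain or damping (Theorem \ref{expo} and Corollary \ref{generic}). The two results give a dichotomy for generic sampled all-pole plants (Corollary \ref{sampled}). They do not classify all plants whose poles and zeros are real.

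The variation diminishing properties behind the three classes are classical \cite{ASW,GK,Pinkus}, and their system theory is developed in \cite{Grussler}. Our contribution is to turn them into a count of faces. We write an extremal trajectory as the cosine of a phase, as one does for Chebyshev polynomials, and show that two phases can cross at most $m-2$ times. The lower bound uses the doubling idea of deformed products \cite{Amenta}. Here the difficulty is to obtain the doubling from a fixed plant, when only the measurements can be chosen.

\section{Basic Setup}

\subsection{Notation}

We write $y_{s:t}$ for $(y_s,\ldots,y_t)$, and $\hat y(\lambda)=\sum_{j\ge1}y_j\lambda^{j-1}$. For a real vector $\mathbf v$, $\var(\mathbf v)$ is the number of sign changes when zeros are ignored, and $\ovar(\mathbf v)$ is the largest number obtainable by assigning signs to the zeros. Passing to a limit cannot increase $\var$.

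A matrix is \textit{totally nonnegative} (\textit{totally positive}) if all its minors are nonnegative (positive). Products of nonnegative bidiagonal matrices are totally nonnegative. The matrix $\mathbf G_\epsilon=(\epsilon^{(i-j)^2})_{i,j}$ is totally positive for $0<\epsilon<1$. We use two classical facts, see \cite{GK,Pinkus,Karp}.
\begin{itemize}
\item[(S1)] If $\mathbf M$ is totally nonnegative then $\var(\mathbf{Mv})\le\var(\mathbf v)$. If $\mathbf M$ is square and totally positive, and $\mathbf v\ne\mathbf 0$, then $\ovar(\mathbf{Mv})\le\var(\mathbf v)$.
\item[(S2)] If every non-zero vector in an $r$-dimensional subspace has $\ovar\le r-1$, then every non-zero vector orthogonal to that subspace has $\var\ge r$.
\end{itemize}

\subsection{Transfer function and state-space descriptions}

As in \cite{HLS}, the plant is $P=\hat n/\hat d$, where
\[
\hat n(\lambda)=n_1+n_2\lambda+\cdots+n_{m+1}\lambda^m,\qquad
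\hat d(\lambda)=1+d_2\lambda+\cdots+d_{m+1}\lambda^m
\]
are real and coprime, and $d_{m+1}\neq0$. We take $m\ge2$. The \textit{poles} and \textit{zeros} are the reciprocals of the non-zero roots of $\hat d$ and $\hat n$. A minimal realization is
\[
\mathbf x_{j+1}=\mathbf{Ax}_j+\mathbf Bu_j,\qquad y_j=\mathbf{Cx}_j+n_1u_j .
\]
The input satisfies $|u_j|\le1$, and the measurement satisfies $|y_j-z_j|\le1$. The initial state is known, and after subtracting the free response we take $\mathbf x_1=\mathbf 0$. The uncertainty set $S_{k+1}$ consists of the states $\mathbf x_{k+1}$ consistent with the \textit{record} $z_{1:k}$.

Define $\theta$ by $\hat u=\hat d\hat\theta$. Then $\hat y=\hat n\hat\theta$, and in controller canonical coordinates $\mathbf x_{k+1}=\theta_{k-m+1:k}$.

The impulse response is denoted $g(t)$, with $g(t)=0$ for $t<0$. A \textit{mode sequence} is a real-valued linear combination of the two-sided sequences $t^\nu\beta^t$, where $\beta$ is a pole of multiplicity greater than $\nu$. For $t\ge1$, $g$ agrees with a mode sequence, to which every pole contributes.

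\subsection{Polytopes}

A \textit{face} of a polytope in $\R^m$ is the set on which some non-zero linear functional, its \textit{direction}, is maximised. A polytope with $K$ vertices, or with $K$ facets, has at most $(K+1)^m$ faces. So for fixed $m$, exponentially many faces means exponentially many vertices and exponentially many facets.

\begin{definition}
The \textit{complexity} $F(k)$ of the plant is the largest number of faces of $S_{k+1}$ over all records $z_{1:k}$.
\end{definition}

A face is determined by which of the $2k$ two-sided bounds are active, and on which side. Hence $F(k)\le9^k$.

\section{Primal and dual trajectories}

\subsection{Primal}

Let $k>m$. The \textit{primal trajectories} $\mathbf v=(u_{1:k},y_{1:k})$ of the plant form a $k$-dimensional subspace $V$ of $\R^{2k}$. Write $X(\mathbf v)=\mathbf x_{k+1}$. The kernel $V_0$ of $X$ has dimension $k-m$, and consists of the trajectories with $\theta_j=0$ for $k-m<j\le k$.

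Given any $\mathbf e\in\R^{2k}$, choose $\bar{\mathbf v}\in V$ with the same input part, and define a record by $(\mathbf 0,z_{1:k})=\bar{\mathbf v}-\mathbf e$. Then $S_{k+1}$ is a translate of
\begin{equation}\label{Se}
S(\mathbf e)=\{X(\mathbf v):\mathbf v\in V,\ \|\mathbf e+\mathbf v\|_\infty\le1\}.
\end{equation}
Every record arises in this way, so $F(k)$ is the largest number of faces of any $S(\mathbf e)$. It follows that $F$ is unchanged if $P$ is replaced by $-P$, by $P(-\lambda)$ or, when $n_1n_{m+1}\ne0$, by $1/P$.

\subsection{Dual}

A \textit{dual trajectory} is a vector $\mathbf c=(u^*_{1:k},y^*_{1:k})$ orthogonal to $V_0$. Equivalently, there is a terminal dual state $\mathbf f$ with $\langle\mathbf c,\mathbf v\rangle=\langle\mathbf f,X(\mathbf v)\rangle$ on $V$. These are the feasible points of the dual program in \cite{HLS}.

If $w$ and $\Gamma-g$ are mode sequences, then for any $y^*$ the formula
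\begin{equation}\label{dual}
u_j^*=w(-j)-\sum_{s=1}^k\Gamma(s-j)\,y_s^*,\qquad 1\le j\le k,
\end{equation}
gives a dual trajectory. Indeed $\langle\mathbf c,\mathbf v\rangle=\sum_ju_jM(-j)$ for a mode sequence $M$. This vanishes on $V_0$, where the polynomial with coefficients $u_{1:k}$ is a multiple of $\hat d$.

\subsection{Alignment}

A trajectory $\mathbf v$ feasible in (\ref{Se}) is \textit{aligned} with $\mathbf c$ if $(\mathbf e+\mathbf v)_i=\sgn c_i$ whenever $c_i\ne0$. In that case $\langle\mathbf c,\mathbf e+\mathbf v\rangle=\|\mathbf c\|_1$, so $X(\mathbf v)$ maximises $\langle\mathbf f,\cdot\rangle$ over $S(\mathbf e)$. We shall produce many faces by aligning many dual trajectories with primal trajectories for a single record.

\begin{definition}
A \textit{switch} consists of two distinct pairs of times $(t^0,s^0)$ and $(t^1,s^1)$ in $[1,k]$, each satisfying $t<s$ and $g(s-t)\ne0$. It is required that either $t^0=t^1$ (type I) or $s^0=s^1$ (type II).
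\end{definition}

\begin{proposition}\label{switch}
Take $R\ge1$ switches, with all times of each switch earlier than all times of the next. Suppose there are signs $\sigma_j$, $\tau_j$, and for each word $a\in\{0,1\}^R$ a dual trajectory $\mathbf c^a=(u^*,y^*)$, such that
\begin{itemize}
\item[(D1)] $y_j^*$ has strict sign $\tau_j$ at the times $j=s_p^{a_p}$, $1\le p\le R$, and is zero at all other times;
\item[(D2)] $u_j^*$ is zero at the times $j=t_p^{a_p}$, and has strict sign $\sigma_j$ at all other times;
\item[(D3)] for each switch of type I, $\tau_{s^0}g(s^0-t)$ and $\tau_{s^1}g(s^1-t)$ have opposite signs, and for each switch of type II, $\sigma_{t^0}g(s-t^0)$ and $\sigma_{t^1}g(s-t^1)$ have the same sign.
\end{itemize}
Then $F(k)\ge2^R$.
\end{proposition}

The proof is in the Appendix. The essential requirement is that the signs do not depend on the word.

\subsection{Fundamental theorem}

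Our upper bounds all come from the next result, which makes no reference to dynamics.

\begin{theorem}\label{fund}
Let $k>m\ge2$. Let $V\subset\R^N$ be a subspace of dimension $k$, and let $X$ be a linear map of $V$ onto $\R^m$ with kernel $V_0$. Suppose that
\begin{equation}\label{signs}
\var(\mathbf v)\le k-1\ \text{ on }V,\qquad \var(\mathbf v)\le k-m-1\ \text{ on }V_0 .
\end{equation}
Then for every box $\mathcal B=\prod_{j=1}^N[l_j,r_j]$, the polytope $X(V\cap\mathcal B)$ has at most $2(4eN)^{m-1}$ faces.
\end{theorem}

In outline, the second condition in (\ref{signs}) forces a trajectory ending on the boundary to touch the two sides of the box alternately at least $k-m+1$ times. The difference of two such trajectories uses up that many sign changes in following the alternation. By the first condition only $m-2$ remain, and each time one trajectory overtakes the other, one of these is spent. Details are in the Appendix.

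\section{Main results}

Theorem \ref{poly} gives polynomial growth and Theorem \ref{expo} gives exponential growth. Both are proved in the Appendix.

\begin{theorem}\label{poly}
Suppose the plant, of order $m\ge2$, satisfies one of the following conditions.
\begin{itemize}
\item[(i)] The roots of $\hat d$ are positive, and the roots of $\hat n$ are real and nonpositive.
\item[(ii)] The roots of $\hat n$ and $\hat d$ are real, nonnegative and simple, and they alternate along the real axis.
\item[(iii)] The plant is obtained from $G(s)=\gamma/\prod_{i=1}^m(s-s_i)$, with every $s_i$ real, by sampling with a zero-order hold of any period $T>0$.
\end{itemize}
Then
\[
F(k)\le2\,(22k)^{m-1}\qquad\text{for all }k>m.
\]
For each $m$, each class contains plants with $F(k)\ge2\binom{k}{m-1}$ for all $k>m$.
\end{theorem}

Stability is not required, and poles may be repeated in (i) and (iii). The bound does not depend on the plant coefficients. It also holds with arbitrary time-varying intervals for $u_j$ and $y_j$. So it covers quantised measurements, and reachable sets under simultaneous input and output constraints.

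\begin{remark}
Fix a plant covered by Theorem \ref{poly} with rational coefficients. For a rational record, the vertices and facets of $S_2,\ldots,S_{k+1}$ can all be computed exactly in time polynomial in $k$ and the length of the data. Each update projects a polytope in the fixed dimension $m+1$ with polynomially many faces. The numbers have polynomial length, because every vertex of an uncertainty set is the image of a vertex of a polytope $V\cap\mathcal B$ whose description has polynomial length \cite{Schrijver}.
\end{remark}

\begin{theorem}\label{expo}
Suppose the plant has a simple pole $\beta=|\beta|e^{i\omega}$ with $\omega/\pi$ irrational. Suppose no other pole has argument $\omega$, and no other pole except $\bar\beta$ has modulus $|\beta|$. Suppose also that either
\begin{itemize}
\item[(a)] some pole has modulus greater than $|\beta|$, or
\item[(b)] among the poles other than $\beta$ and $\bar\beta$, exactly one has the largest modulus, and it is simple.
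\end{itemize}
Then there is an integer $q$, depending on the plant, such that
\[
F(k)\ge2^{\lfloor k/q\rfloor}\qquad\text{for all }k\ge q.
\]
\end{theorem}

Nothing is assumed about the gain or the zeros. Both (a) and (b) imply $m\ge3$, and this restriction is needed. For a second order plant with a lag ($n_1=0$), an update cuts a polygon with a strip and adds a segment, so it creates at most four edges.

\begin{corollary}\label{generic}
Let $m\ge3$. Outside a set of coefficient vectors of Lebesgue measure zero, every plant with a non-real pole or a non-real zero has $F(k)=e^{\Theta(k)}$.
\end{corollary}

\begin{proof}
Outside a null set the poles are simple, only conjugate poles share a modulus, and the arguments of the non-real poles are distinct irrational multiples of $\pi$. If some non-real pole does not have the largest modulus, (a) applies to it. Otherwise (b) applies to the dominant pair. For a non-real zero, apply the same argument to $1/P$.
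\end{proof}

\begin{corollary}\label{sampled}
Let $G(s)=\gamma/\prod_{i=1}^m(s-s_i)$ be real, with $m\ge3$. Suppose its poles are simple, only conjugate poles share a real part, and only real poles share an imaginary part. Then, for all but countably many sampling periods, the zero-order hold discretization has $F(k)=O(k^{m-1})$ if all the $s_i$ are real, and $F(k)=e^{\Theta(k)}$ otherwise.
\end{corollary}

\begin{proof}
The first case is Theorem \ref{poly}(iii). In the second, for all but countably many $T$ the sampled realization is minimal \cite{KHN}, and its poles $e^{s_iT}$ have the properties listed in the previous proof.
\end{proof}

\section{Examples}

Consider the servo model
\[
G(s)=\frac{\gamma}{s\,(s^2+2\zeta s+1)},\qquad \gamma\ne0,\ \zeta>0,
\]
sampled with period $T$. If $\zeta\ge1$, Theorem \ref{poly} shows that $S_{k+1}$ has at most $968k^2$ faces for every record and every $k>3$. If $\zeta<1$ and $T\sqrt{1-\zeta^2}/\pi$ is irrational, Theorem \ref{expo}(a) gives exponential growth. So the transition from tractable to intractable exact updating occurs at critical damping.

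A sampled chain of $m$ integrators falls under Theorem \ref{poly}(iii). It is the usual model for tracking a target whose $m$th derivative is bounded. Class (ii) contains the plants $\sum_{i=1}^m r_i\lambda/(1-\beta_i\lambda)$ with $r_i>0$ and distinct $\beta_i>0$. These describe sampled resistor--capacitor and thermal networks with collocated input and output.

For general discrete-time plants, real poles alone do not ensure polynomial growth. Remark \ref{realexp} in the Appendix shows that every third order plant with poles $-0.9$, $0.6$ and $0.3$ has exponential complexity.

\section{CONCLUSIONS}

For three standard classes of non-oscillatory plants, exact uncertainty sets have $O(k^{m-1})$ faces whatever the measurements. For almost every plant of order at least three with an oscillatory pole or zero, no algorithm that lists vertices or facets can have a subexponential worst-case bound.

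The records used in the lower bound depend on $k$, and put the noise very close to its limits. They say nothing about typical records or about approximation. It also remains to classify the plants with real poles and zeros that are not covered by Theorem \ref{poly}, its symmetries, or Remark \ref{realexp}. For multivariable plants, Theorem \ref{fund} applies whenever the signals can be ordered so that (\ref{signs}) holds, and it would be useful to know when this can be done.

\begin{thebibliography}{99}
\bibitem{ASW} M. Aissen, I. J. Schoenberg and A. M. Whitney. On the generating functions of totally positive sequences I. \textit{J. Analyse Math.}, 2:93--103, 1952.
\bibitem{Amenta} N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. \textit{Contemp. Math.}, 223:57--90, 1999.
\bibitem{Asner} B. A. Asner. On the total nonnegativity of the Hurwitz matrix. \textit{SIAM J. Appl. Math.}, 18:407--414, 1970.
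\bibitem{Combastel} C. Combastel. Zonotopes and Kalman observers: gain optimality under distinct uncertainty paradigms and robust convergence. \textit{Automatica}, 55:265--273, 2015.
\bibitem{EGK} H. G. Eggleston, B. Gr\"unbaum and V. Klee. Some semicontinuity theorems for convex polytopes and cell-complexes. \textit{Comment. Math. Helv.}, 39:165--188, 1964.
\bibitem{Gantmacher} F. R. Gantmacher. \textit{The Theory of Matrices}, vol. 2. Chelsea, 1959.
\bibitem{GK} F. R. Gantmacher and M. G. Krein. \textit{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}. AMS Chelsea, 2002.
\bibitem{Gartner} B. G\"artner, C. Helbling, Y. Ota and T. Takahashi. Large shadows from sparse inequalities. arXiv:1308.2495, 2013.
\bibitem{Grussler} C. Grussler and R. Sepulchre. Variation diminishing linear time-invariant systems. arXiv:2006.10030, 2020.
\bibitem{Haddad} S. Haddad and A. Halder. The curious case of integrator reach sets, part I: basic theory. arXiv:2102.11423, 2021.
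\bibitem{HL} R. Hill and Y. Luo. Exact recursive updating of uncertainty sets for discrete-time plants with a lag. arXiv:1703.07946, 2017.
\bibitem{HLS} R. Hill, Y. Luo and U. Schwerdtfeger. Exact recursive updating of uncertainty sets. arXiv:1612.04918, 2016.
\bibitem{KHN} R. E. Kalman, Y. C. Ho and K. S. Narendra. Controllability of linear dynamical systems. \textit{Contrib. Differential Equations}, 1:189--213, 1963.
\bibitem{Karp} S. N. Karp. Sign variation, the Grassmannian, and total positivity. \textit{J. Combin. Theory Ser. A}, 145:308--339, 2017.
\bibitem{Keerthi} S. S. Keerthi and E. G. Gilbert. Computation of minimum-time feedback control laws for discrete-time systems with state-control constraints. \textit{IEEE Trans. Automat. Control}, 32:432--435, 1987.
\bibitem{Kemperman} J. H. B. Kemperman. A Hurwitz matrix is totally positive. \textit{SIAM J. Math. Anal.}, 13:331--341, 1982.
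\bibitem{Murty} K. G. Murty. Computational complexity of parametric linear programming. \textit{Math. Programming}, 19:213--219, 1980.
\bibitem{Pinkus} A. Pinkus. \textit{Totally Positive Matrices}. Cambridge University Press, 2010.
\bibitem{PLP} Polyhedral structures for parametric linear programs. Preprint, arXiv:2612.23316, 2026.
\bibitem{Sauer} N. Sauer. On the density of families of sets. \textit{J. Combin. Theory Ser. A}, 13:145--147, 1972.
\bibitem{Schrijver} A. Schrijver. \textit{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{Schweppe} F. C. Schweppe. Recursive state estimation: unknown but bounded errors and system inputs. \textit{IEEE Trans. Automat. Control}, 13:22--28, 1968.
\bibitem{Scott} J. K. Scott, D. M. Raimondo, G. R. Marseglia and R. D. Braatz. Constrained zonotopes: a new tool for set-based estimation and fault detection. \textit{Automatica}, 69:126--136, 2016.
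\bibitem{Shamma} J. S. Shamma and K.-Y. Tu. Set-valued observers and optimal disturbance rejection. \textit{IEEE Trans. Automat. Control}, 44:253--264, 1999.
\bibitem{Witsenhausen} H. S. Witsenhausen. Sets of possible states of linear systems given perturbed observations. \textit{IEEE Trans. Automat. Control}, 13:556--558, 1968.
\bibitem{Ziegler} G. M. Ziegler. \textit{Lectures on Polytopes}. Springer, 1995.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{fund}}

We may assume that $V\cap\mathcal B$ is non-empty. The proof has four steps.

\textit{Step 1: making the sign conditions strict.}
Prefix each $\mathbf v\in V$ with a zero, so that coordinates are numbered $0,\ldots,N$. Put
\[
\mathcal B_\epsilon=[-1,1]\times\prod_{j=1}^N[l_j-\sqrt\epsilon,\ r_j+\sqrt\epsilon],\qquad
\mathcal T_\epsilon=\{\mathbf v\in V:\mathbf G_\epsilon(0,\mathbf v)\in\mathcal B_\epsilon\}.
\]
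Since $\mathbf G_\epsilon=\mathbf I+O(\epsilon)$, for small $\epsilon$ the polytopes $\mathcal T_\epsilon$ are uniformly bounded and contain $V\cap\mathcal B$. They converge to it in the Hausdorff metric as $\epsilon\to0$.

The number of faces is lower semicontinuous under such limits \cite{EGK}. For completeness, let $S_\epsilon\to S$, and take a face $\mathcal F$ of $S$ with direction $\mathbf f$ and relative interior point $\mathbf x$. Let $\mathbf x_\epsilon$ be the point of $S_\epsilon$ nearest to $\mathbf x+\mathbf f$, so that $\mathbf x_\epsilon\to\mathbf x$. The face of $S_\epsilon$ with direction $\mathbf x+\mathbf f-\mathbf x_\epsilon$ contains $\mathbf x_\epsilon$, and all its limit points lie in $\mathcal F$. Of two distinct faces of $S$, one misses the relative interior of the other. So they give distinct faces of $S_\epsilon$ for small $\epsilon$.

It is therefore enough to bound the number of faces of $X(\mathcal T_\epsilon)$ for small $\epsilon$. To each $\mathbf v\in\mathcal T_\epsilon$ associate the vector $\xi\in[-1,1]^{N+1}$ obtained from $\mathbf G_\epsilon(0,\mathbf v)$ by mapping each side of $\mathcal B_\epsilon$ affinely and increasingly onto $[-1,1]$. For small $\epsilon$ we always have $|\xi_0|<1$. By (S1) and (\ref{signs}),
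\begin{equation}\label{diff}
\ovar(\xi-\xi')\le k-1\qquad\text{whenever }\xi\ne\xi'.
\end{equation}

\textit{Step 2: phases.}
Call $j$ a \textit{contact} if $|\xi_j|=1$. The contacts, listed in order, split into maximal \textit{runs} of equal sign.

For each face of $X(\mathcal T_\epsilon)$, choose $\mathbf v$ in the relative interior of its preimage, which is a face of $\mathcal T_\epsilon$. The positions and signs of the contacts of $\mathbf v$ determine the face.

Let $\mathbf f$ be a direction of the face. By linear programming duality there is a vector $\mathbf c$, supported on the contacts and with $c_j\xi_j\ge0$, such that
\[
\langle\mathbf c,\mathbf G_\epsilon(0,\mathbf w)\rangle=\langle\mathbf f,X(\mathbf w)\rangle\qquad\text{for all }\mathbf w\in V.
\]
Thus $\mathbf c$ is non-zero and orthogonal to the image of $V_0$. By (S1), (\ref{signs}) and (S2), $\var(\mathbf c)\ge k-m$. Hence $\xi$ has at least $k-m+1$ runs.

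We count the faces whose first contact has sign $+1$. The others are counted in the same way after replacing $\xi$ by $-\xi$. Let $i_j+1$ be the number of runs beginning at or before $j$. Define the \textit{phase} $\phi_j$ by
\[
\xi_j=\cos\pi\phi_j,\qquad i_j\le\phi_j<i_j+1 .
\]
At a contact $\xi_j=(-1)^{i_j}$ and $\phi_j=i_j$, while elsewhere $\phi_j$ is not an integer. We have $i_0=-1$ and $i_N\ge k-m$. Also
\begin{equation}\label{step}
i_{j-1}\le\phi_j\le i_{j-1}+1,
\end{equation}
because either $i_j=i_{j-1}$, or a run begins at $j$ and $\phi_j=i_{j-1}+1$.

\textit{Step 3: two phases rarely cross.}
We claim that for any two of these faces
\begin{equation}\label{cross}
\var(\phi-\phi')\le m-2,\qquad \|\phi-\phi'\|_\infty\le2m-2 .
\end{equation}

Call an integer point $(a,b)$ \textit{odd} or \textit{even} according to the parity of $a+b$. The \textit{diamond} centred at an odd point is the set $\{(x,y):|x-a|+|y-b|\le1\}$. The diamonds tile the plane, with boundaries on the lines $x\pm y\in2\mathbb Z$. Each unit lattice square is covered by the diamonds at its two odd corners. On a diamond,
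\begin{equation}\label{diamond}
(-1)^a(\cos\pi x-\cos\pi y)=\cos\pi(x-a)+\cos\pi(y-b)\ge0 .
\end{equation}

Put $Z_j=(\phi_j,\phi_j')$ and $Q_j=[i_j,i_j+1]\times[i_j',i_j'+1]$. By (\ref{step}), $Z_j$ lies in both $Q_{j-1}$ and $Q_j$. For $j=0,1,\ldots,N$ in turn we choose an odd corner $(a_j,b_j)$ of $Q_j$ whose diamond contains $Z_j$. We do this so that successive choices are equal or differ by $(\pm1,\pm1)$.

If $j=0$ or $Q_j=Q_{j-1}$, any choice will do. Otherwise a coordinate of $Z_j$ is an integer, and there are two possibilities.
\begin{itemize}
\item $Z_j$ lies in only one diamond. Its centre is then an odd corner of both $Q_{j-1}$ and $Q_j$, and we choose it.
\item $Z_j$ is an even point, so $Z_j=(i_j,i_j')$. The previous choice is then one of its four lattice neighbours. At least one of $Z_j+(1,0)$ and $Z_j+(0,1)$ is equal or diagonally adjacent to that neighbour, and we choose it.
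\end{itemize}

Each move of $(a_j,b_j)$ changes the parity of $a_j$. By (\ref{diamond}), $(-1)^{a_j}(\xi_j-\xi_j')\ge0$ for all $j$. So by (\ref{diff}) there are at most $k-1$ moves. Each move changes exactly one of $a_j+b_j$ and $a_j-b_j$, and changes it by $\pm2$.

The sum starts at $-1$. It ends at an odd number that is at least $i_N+i_N'\ge2(k-m)$. This takes at least $k-m+1$ moves. Hence the difference $a_j-b_j$, which is odd and starts at $\pm1$, changes at most $m-2$ times.

Finally $|(\phi_j-\phi_j')-(a_j-b_j)|\le1$. So $\phi_j-\phi_j'$, when it is non-zero, has the sign of $a_j-b_j$, and its modulus is at most $2+2(m-2)$. This proves (\ref{cross}).

\textit{Step 4: counting.}
Divide the real line into \textit{cells}, namely the integers and the open intervals between them. A face is determined by the cells containing $\phi_1,\ldots,\phi_N$.

By (\ref{cross}), for each $j$ all the values $\phi_j$ lie in one closed interval of length $2m-2$, which meets $4m-3$ cells. The cell of $\phi_j$ is therefore determined by $4m-4$ questions of the form ``is $\phi_j>h$?'' or ``is $\phi_j\ge h$?''. In all there are $M=4(m-1)N$ questions.

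No set of $m$ questions receives all $2^m$ patterns of answers. If two of them concern the same $j$, one of those implies the other. Suppose instead that they concern $j_1<\cdots<j_m$. The two alternating patterns of answers would then give phases with $\var(\phi-\phi')\ge m-1$, contradicting (\ref{cross}).

The Sauer--Shelah lemma \cite{Sauer} states that a family of binary words of length $M$, in which no $m$ positions show all $2^m$ patterns, has at most $\sum_{i<m}\binom Mi$ members. This is at most $(eM/(m-1))^{m-1}=(4eN)^{m-1}$. Doubling to allow for the sign of the first contact completes the proof. \qed

\section{Proof of Theorem \ref{poly}}

Reordering coordinates and changing their signs maps boxes to boxes. So it suffices to verify (\ref{signs}) after such a change. Theorem \ref{fund} with $N=2k$ then gives the bound, because $8e<22$.

For any sequence write $\tilde u_j=(-1)^{j-1}u_j$. Trajectories in $V$ and $V_0$ are those with $\theta$ supported on $1,\ldots,l$, where $l=k$ and $l=k-m$ respectively. We must show that $\var\le l-1$.

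\textit{Class (i).}
Changing the sign of $y$ if necessary, $\hat n(\lambda)$ and $\hat d(-\lambda)$ are products of factors of degree at most one with nonnegative coefficients. So the maps $\theta\mapsto y$ and $\tilde\theta\mapsto\tilde u$ are products of nonnegative bidiagonal matrices. Consequently
\begin{equation}\label{order}
(\tilde u_k,\ldots,\tilde u_1,y_1,\ldots,y_k)
\end{equation}
is the image of $(\tilde\theta_k,\ldots,\tilde\theta_1,\theta_1,\ldots,\theta_k)$ under a totally nonnegative matrix.

If $\theta_1,\ldots,\theta_l$ are all non-zero, the latter vector has exactly $l-1$ sign changes. This is because each pair $j,j+1$ gives a change in exactly one of its two halves. In general it has at most $l-1$, by taking a limit. Now apply (S1).

\textit{Class (ii).}
Choose signs so that $\pm\hat n(-\lambda)$ and $\hat d(-\lambda)$ have nonnegative coefficients. Call these polynomials $p$ and $q$, where $p$ has the root nearest the origin, and put
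\[
h(s)=p(s^2)+s\,q(s^2)=\sum_i h_is^i .
\]
Suppose $p(0)\ne0$. By the Hermite--Biehler theorem \cite{Gantmacher}, the interlacing implies that all roots of $h$ lie in the open left half-plane. The Hurwitz matrix $(h_{i-2j})$ of such a polynomial is totally nonnegative \cite{Asner,Kemperman}. When $p(0)=0$ the same conclusion follows by a limit.

This matrix maps $\tilde\theta$ to the coefficients of $h(s)\sum_j\tilde\theta_js^{2(j-1)}$. Up to signs and order, the first $2k$ of these are the entries of $u_{1:k}$ and $y_{1:k}$. By (S1) they have at most $\var(\tilde\theta)\le l-1$ sign changes.

\textit{Class (iii).}
Take $\gamma>0$. Let $u(t)$ and $y(t)$ be the held input and the continuous output on $[0,kT]$, so that $y_j=y((j-1)T)$. For a function $\varphi$, let $\nu(\varphi)$ be the largest number of increasing times at which $\varphi$ is in turn strictly negative, positive, negative, and so on.

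Suppose $\varphi$ is continuous and piecewise smooth with $\varphi(0)=0$, and let $\psi=\varphi'-s_i\varphi$. Since $e^{-s_it}\psi$ is the derivative of $e^{-s_it}\varphi$, we have $\nu(\psi)\ge\nu(\varphi)$. The inequality is strict if also $\varphi(kT)=0$ and $\nu(\varphi)\ge1$. Applying this $m$ times gives $\nu(u)\ge\nu(y)$ on $V$. On $V_0$ it gives $\nu(u)\ge\nu(y)+m$, provided $\nu(y)\ge1$.

All coefficients of $\hat d$ are non-zero, so trajectories with every $u_j\neq0$ are dense in both $V$ and $V_0$. We may therefore assume that every $u_j\ne0$, and that $u_1>0$. Then $\nu(u)=\var(u_{1:k})$, and $y(t)>0$ for small $t>0$.

On $V_0$, the previous paragraph applied to $-y$ gives $\nu(u)=\nu(-u)-1\ge m$. So the proviso $\nu(y)\ge1$ can be dropped.

In (\ref{order}), the first half has $k-1-\nu(u)$ sign changes and ends with a positive entry. Appending the second half adds at most $\nu(y)$. The total is at most $k-1$ on $V$, and at most $k-m-1$ on $V_0$.

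\textit{Sharpness.}
In any of the three classes take a plant with distinct poles in $(0,1)$, and scale its gain so that $\sum_t|g(t)|\le1$. For the zero record the output bounds are redundant. So $S_{k+1}$ is the zonotope generated by $\mathbf B,\mathbf{AB},\ldots,\mathbf A^{k-1}\mathbf B$.

Any $m$ of these vectors are independent, because a non-trivial combination of $m$ distinct real exponentials has at most $m-1$ real zeros. Such a zonotope has $2\binom k{m-1}$ facets. \qed

\section{Proof of Proposition \ref{switch}}

Choose positive numbers $K_1,\ldots,K_R$ in turn, each sufficiently large given its predecessors. For each word $a$ define a primal trajectory $\mathbf v^a$ as follows. Its input is zero except at the times $t_p^{a_p}$. There the input is chosen so that the output at time $s=s_p^{a_p}$ equals
\[
\tau_sK_p\quad\text{(type I)},\qquad\qquad
-\sgn\big(\sigma_{t_p^0}\,g(s-t_p^0)\big)K_p\quad\text{(type II)}.
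\]

By causality, later switches do not affect the times of switch $p$. The effect of earlier switches is bounded independently of $K_p$. So for large $K_p$, (D3) has the following consequences.
\begin{itemize}
\item For type I, at the other output time $s'=s_p^{1-a_p}$ we have $\tau_{s'}y^a_{s'}<0$.
\item For type II, at the input time $t=t_p^{a_p}$ we have $\sigma_tu_t^a<0$.
\end{itemize}

Write $\varsigma=(\sigma_{1:k},\tau_{1:k})$, and put $M_i=\max_b\varsigma_iv_i^b$, the maximum being over all words. We claim that
\begin{equation}\label{tight}
c_i^a\ne0\quad\Longrightarrow\quad\varsigma_iv_i^a=M_i .
\end{equation}

First let $i$ be an input coordinate, at time $j$. By (D2), $u_j^a=0$. Another word $b$ has $u_j^b\ne0$ only if $j=t_p^{b_p}\ne t_p^{a_p}$ for a switch of type II, and then $\sigma_ju_j^b<0$.

Next let $i$ be an output coordinate. By (D1) its time is $s=s_p^{a_p}$ for some $p$. If $s_p^{b_p}=s$ then $y_s^b=y_s^a$. Otherwise the switch is of type I, and $\tau_sy_s^b<0<\tau_sy_s^a$. This proves (\ref{tight}). The same comparisons show that if $b\ne a$, then $\varsigma_iv_i^b<M_i$ for some $i$ with $c_i^a\ne0$.

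Now put $e_i=\varsigma_i(1-\epsilon M_i)$. For small $\epsilon>0$ every $\epsilon\mathbf v^b$ is feasible in (\ref{Se}). By (\ref{tight}), $\epsilon\mathbf v^a$ is aligned with $\mathbf c^a$, while $\langle\mathbf c^a,\mathbf v^b\rangle<\langle\mathbf c^a,\mathbf v^a\rangle$ for $b\ne a$.

So the terminal state of $\mathbf c^a$ is the direction of a face of $S(\mathbf e)$ that contains $X(\epsilon\mathbf v^a)$ and no other $X(\epsilon\mathbf v^b)$. These $2^R$ faces are distinct. \qed

\section{Proof of Theorem \ref{expo}}

We construct the dual trajectories required by Proposition \ref{switch}, with $R=\lfloor k/q\rfloor$.

For real $\kappa\ne0$, replacing $g(t)$ by $\kappa^{-t}g(t)$ divides the poles by $\kappa$, and multiplies the dual variables at time $j$ by $\kappa^j$. This preserves (D1)--(D3), so we may rescale the poles.

Throughout, $\chi$ denotes the mode sequence contributed to $g$ by $\beta$ and $\bar\beta$. Constants, including those in $O(\cdot)$, do not depend on $q$, $R$ or the word. We use repeatedly that a non-zero sinusoid of frequency $\omega$ vanishes at no more than one integer.

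\subsection*{Case (a)}

Scale so that $|\beta|=1$. Then $\chi$ is a sinusoid. Let $\Gamma$ be $g$ minus the mode sequence contributed by the poles of modulus greater than one. For some $\rho<1$,
\[
\Gamma(t)=\chi(t)\mathbf 1_{t\ge0}+E(t),\qquad E(t)=O(\rho^{|t|}).
\]

\textit{Choice of switches.}
As $t\to\infty$, $g(t)=t^\nu\Lambda^t(H(t)+o(1))$ with $\Lambda>1$. Here $H$ is a non-zero real trigonometric sum that does not contain the frequencies $\pm\omega$. So $\chi H$ is a trigonometric sum with mean zero, and it is not identically zero. It therefore exceeds some positive constant infinitely often, and so does its negative. Hence there are lags $\ell_0,\ell_1\ge1$ with
\begin{equation}\label{lags}
\Gamma(\ell_0)g(\ell_0)>0>\Gamma(\ell_1)g(\ell_1),\qquad
|E(\ell_i)|\le\tfrac1{10}|\Gamma(\ell_i)|\quad(i=0,1).
\end{equation}

Since $\omega/\pi$ is irrational, there are arbitrarily large $q$ with
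\begin{equation}\label{record}
0<\delta:=|\sin q\omega|<|\sin j\omega|\qquad\text{for }0<j<q,
\end{equation}
and $\delta\to0$ along them. Take such a $q$, sufficiently large.

Put $t_p=pq$, and use the type I switches $(t_p,t_p+\ell_0)$, $(t_p,t_p+\ell_1)$ for $1\le p\le R$. We work on the times $1\le j<(R+1)q$. At the end we keep only the last $k$ of these times. They contain every switch, and formula (\ref{dual}) still applies on them.

\textit{Construction.}
Fix a word $a$, and let $s_p=t_p+\ell_{a_p}$. For amplitudes $\eta_p=y^*_{s_p}$, still to be chosen, put
\[
W_R(j)=\sin\omega(j-t_{R+1}),\qquad W_{p-1}(j)=W_p(j)-\eta_p\chi(s_p-j),
\]
and $u_j^*=W_R(j)-\sum_p\eta_p\Gamma(s_p-j)$. By (\ref{dual}) this is a dual trajectory. With the convention $\eta_0=0$, for $t_p\le j<t_{p+1}$ we have
\begin{equation}\label{ua}
u_j^*=W_p(j)-\eta_p\Gamma(s_p-j)-\sum_{p'\ne p}\eta_{p'}E(s_{p'}-j).
\end{equation}

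Take auxiliary variables $\varepsilon\in[-1,1]^R$. We define $\eta_R,\ldots,\eta_1$ in turn, and show inductively that
\begin{equation}\label{form}
W_p(j)=\alpha_p\sin\big(\omega(j-t_{p+1})+\vartheta_p\big),\qquad|\vartheta_p|\le\delta/2 .
\end{equation}
This holds for $p=R$ with $\alpha_R=1$. Given (\ref{form}), define $\eta_p$ by
\begin{equation}\label{eta}
\eta_p\Gamma(\ell_{a_p})=W_p(t_p)-\tfrac1{10}\varepsilon_p\delta\alpha_p .
\end{equation}
The right hand side is within $0.6\,\delta|\alpha_p|$ of $-\alpha_p\sin q\omega$. So it has the sign of $-\alpha_p\sin q\omega$, and its modulus is at most $1.6\,\delta|\alpha_p|$. By (\ref{lags}),
\[
|W_{p-1}(t_p)|=\big|\tfrac1{10}\varepsilon_p\delta\alpha_p+\eta_pE(\ell_{a_p})\big|\le0.26\,\delta|\alpha_p| .
\]
Also $W_{p-1}(j)$ differs from $\alpha_p\cos(q\omega)\sin\omega(j-t_p)$ by a sinusoid of amplitude $O(\delta|\alpha_p|)$. For small $\delta$ these two facts give (\ref{form}) for $p-1$, with $\alpha_{p-1}=\alpha_p(\cos q\omega+O(\delta))$.

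In particular the signs of the $\alpha_p$ do not depend on $a$ or $\varepsilon$. Moreover $\frac12\le|\alpha_{p-1}/\alpha_p|\le2$ and $\eta_p=O(\delta|\alpha_p|)$, and all these quantities are continuous in $\varepsilon$.

By (\ref{ua}) and (\ref{eta}), the conditions $u_{t_p}^*=0$ read
\[
\varepsilon_p=\frac{10}{\delta\alpha_p}\sum_{p'\ne p}\eta_{p'}E(s_{p'}-t_p),\qquad1\le p\le R.
\]
The right hand side is $O\big(\sum_{i\ge1}2^i\rho^{iq}\big)$, so its modulus is less than one for large $q$. Brouwer's fixed point theorem gives a solution $\varepsilon$, which we now fix.

\textit{Signs.}
Let $t_p<j<t_{p+1}$, and put $D=\min(j-t_p,\,t_{p+1}-j)$. By (\ref{ua}) and (\ref{form}), for some constant $C$,
\begin{equation}\label{err}
\big|u_j^*/\alpha_p-\sin\omega(j-t_{p+1})\big|\le\delta/2+C\delta\rho^D .
\end{equation}
Fix $D_0$ with $C\rho^{D_0}<\frac12$. If $D\ge D_0$, the right hand side is less than $\delta$, while the sine has modulus greater than $\delta$ by (\ref{record}). If $D<D_0$, the right hand side is $O(\delta)$, while the sine has modulus $|\sin\omega D|+O(\delta)$, which stays bounded away from zero as $\delta\to0$.

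In both cases $u_j^*$ has the strict sign of $\alpha_p\sin\omega(j-t_{p+1})$, which does not depend on the word. This is (D2).

The sign of $\eta_p$ is that of $-\alpha_p\sin(q\omega)\,\Gamma(\ell_{a_p})$. This gives (D1), and together with (\ref{lags}) it gives (D3).

\subsection*{Case (b)}

We may assume that (a) fails, so $\beta$ and $\bar\beta$ are the dominant poles. The next pole is real, and we scale it to $1$. Then $|\beta|>1$, and the argument of $\beta$, still denoted $\omega$, remains an irrational multiple of $\pi$. Put $\Gamma=g-\chi$. For some $r\ne0$ and $\rho<1$,
\begin{equation}\label{Gb}
\Gamma(t)=r\mathbf 1_{t\ge0}+E(t),\qquad E(t)=O(\rho^{|t|}).
\end{equation}

\textit{Two adjacent values.}
We claim that there are integers $l_0,l_1\ge1$ such that the numbers $\mu_i=\Gamma(-l_i)$ satisfy
\begin{equation}\label{adj}
0<\mu_0<\mu_1<|r|/2,\qquad
\Gamma(t)\notin[\mu_0,\mu_1]\ \text{ for all }t\ne-l_0,-l_1 .
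\end{equation}

For $l\ge1$ we have $\Gamma(-l)=|\beta|^{-l}\psi(l)$, where $\psi$ is a sinusoid of frequency $\omega$ and amplitude $\Psi>0$. Choose $\epsilon_0\in(0,|r|/2)$ so that no $\Gamma(t)$ with $t\ge0$ lies in $(0,\epsilon_0)$. Let $Y_L$ be the set of values of $\Gamma$ in $[\frac12\Psi|\beta|^{-L},\epsilon_0)$. These values come from indices $l\le L+O(1)$.

By equidistribution, asymptotically one third of the indices $l\le L$ have $\psi(l)\ge\Psi/2$. All but a bounded number of these give values in $Y_L$, and only a bounded number of them can share a value. So $|Y_L|$ grows at least linearly in $L$.

A value is attained more than once only if $\psi(l)=|\beta|^{-D}\psi(l+D)$ for some $D\ge1$. For each $D$ this has at most one solution $l$. The solutions with $D>D_1$ satisfy $|\psi(l)|\le\Psi|\beta|^{-D_1}$, so their upper density tends to zero as $D_1\to\infty$. Hence only $o(L)$ members of $Y_L$ are attained more than once. For large $L$, some two neighbouring members are each attained exactly once. This proves (\ref{adj}).

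The values of $\Gamma$ accumulate only at $0$ and $r$. So there is a $\Delta$, with $0<\Delta<\min(\mu_0,\mu_1-\mu_0)$, such that every $\Gamma(t)$ with $t\neq-l_0,-l_1$ is at distance greater than $\Delta$ from $[\mu_0,\mu_1]$.

\textit{Choice of switches.}
As $t\to\infty$, $|\beta|^{-t}g(t)$ is a sinusoid of frequency $\omega$ plus $o(1)$. Since $\omega(l_1-l_0)\notin2\pi\mathbb Z$, equidistribution gives arbitrarily large $q$ with
\begin{equation}\label{opp}
g(q-l_0)\,g(q-l_1)<0 .
\end{equation}
Take such a $q$, sufficiently large. Put $s_p=pq$ for $0\le p\le R$. For $1\le p\le R$ use the type II switches $(t_p^0,s_p)$, $(t_p^1,s_p)$, where $t_p^i=s_{p-1}+l_i$.

\textit{Construction.}
Fix a word $a$. Put $\mu^{(p)}=\mu_{a_{p+1}}$ for $0\le p<R$, and $\mu^{(R)}=(\mu_0+\mu_1)/2$. Take auxiliary variables $\varepsilon_0,\ldots,\varepsilon_{R-1}\in[-\Delta/2,\Delta/2]$, and let $\varepsilon_R=0$. Define
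\[
\eta_0=1,\qquad
\eta_p=\eta_{p-1}\,\frac{\mu^{(p-1)}+\varepsilon_{p-1}}{\mu^{(p)}+\varepsilon_p-r},\qquad
W_p=\eta_p(\mu^{(p)}+\varepsilon_p).
\]
Then $W_{p-1}=W_p-r\eta_p$. The ratios $\eta_p/\eta_{p-1}$ have the sign of $-r$, and their moduli lie between two positive constants.

Put $y_{s_p}^*=\eta_p$ for $p\ge1$, and
\[
u_j^*=W_R-\sum_{p=0}^R\eta_p\Gamma(s_p-j),\qquad1\le j\le k .
\]
The constant $W_R$ is a mode sequence, and the term with $p=0$ equals $\chi(-j)$. So this is a dual trajectory by (\ref{dual}), and (D1) holds.

Given $j$, let $s_p$ be a nearest one of $s_0,\ldots,s_R$. By (\ref{Gb}),
\begin{equation}\label{ub}
\frac{u_j^*}{\eta_p}=\mu^{(p)}+\varepsilon_p-\Gamma(s_p-j)-\sum_{p'\ne p}\frac{\eta_{p'}}{\eta_p}E(s_{p'}-j).
\end{equation}
The last sum is $O(\rho^{q/2})$, so its modulus is less than $\Delta/2$ for large $q$.

At $j=t_{p+1}^{a_{p+1}}$ we have $\Gamma(s_p-j)=\mu^{(p)}$. There the condition $u_j^*=0$ says that $\varepsilon_p$ equals the last sum in (\ref{ub}). Brouwer's theorem gives an $\varepsilon$ satisfying all $R$ of these conditions.

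\textit{Signs.}
At every other $j$, the choice of $\Delta$ shows that (\ref{ub}) has the strict sign of $\mu^{(p)}-\Gamma(s_p-j)$. By (\ref{adj}) this sign does not depend on the word, which is (D2).

In particular, at $t_{p+1}^0$ (when $a_{p+1}=1$) the sign of $u^*$ is $\sgn\eta_p$. At $t_{p+1}^1$ (when $a_{p+1}=0$) it is $-\sgn\eta_p$. Together with (\ref{opp}) this gives (D3). \qed

\begin{remark}\label{realexp}
The conclusion of Theorem \ref{expo} also holds if the three poles of largest modulus are simple and satisfy $-\beta_1>\beta_2>\beta_3>0$, with all other poles of modulus less than $\beta_3$. Scale $\beta_3$ to $1$, and let $\chi$ be the contribution of $\beta_1$ and $\beta_2$. Then (\ref{Gb}) holds for $\Gamma=g-\chi$. Replacing $P$ by $-P$ if necessary, $\Gamma(-l)$ is eventually positive and strictly decreasing to zero. So (\ref{adj}) holds with $l_0=l_1+1$ for large $l_1$. Since $g$ eventually alternates in sign, (\ref{opp}) holds for all large $q$. The rest of the proof of case (b) is unchanged.
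\end{remark}

\end{document}
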